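\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\Q}{\mathcal Q}
\newcommand{\A}{\mathcal A}
\newcommand{\OO}{\mathcal O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Converse of the Robinson--Ursescu Theorem for Nonhomogeneous Split Equality and Split Feasibility Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If the constraint sets of a nonhomogeneous split equality problem are convex, then solvability for all nearby data forces the solution map to be Lipschitz-like at every solution. We find all pairs of compact sets for which this principle is valid, for any number of equations and with no regularity assumption on the sets. Apart from two degenerate situations, either both sets are convex, or one is a point and the other is the relative boundary of a convex set. A parallel characterization, which also allows unbounded convex target sets, is obtained for nonhomogeneous split feasibility problems. Examples show that Lipschitz stability cannot be replaced by H\"older stability and that compactness cannot simply be omitted.
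\end{abstract}

\noindent\textbf{Keywords:} Nonhomogeneous split equality problem, nonhomogeneous split feasibility problem, Lipschitz-likeness, Robinson--Ursescu theorem, convex surface, visual hull.

\medskip
\noindent\textbf{2020 Mathematics Subject Classification:} 49J53, 49K40, 52A20, 90C31.

\section{Introduction}

The split feasibility problem of Censor and Elfving~\cite{CE} and the split equality problem of Moudafi~\cite{Mou} ask for points of two given sets that are linked by linear equations. Let $\C\subset\R^n$ and $\Q\subset\R^m$ be nonempty and closed. The \textit{nonhomogeneous split equality problem} (NSEP) with $l\ge1$ equations and the \textit{nonhomogeneous split feasibility problem} (NSFP) have the solution maps
\begin{align*}
\Phi(A,B,c)&=\{(x,y)\in\C\times\Q: Ax-By=c\}, & (A,B,c)&\in\R^{l\times n}\times\R^{l\times m}\times\R^l,\\
\Psi(A,b)&=\{x\in\C: Ax+b\in\Q\}, & (A,b)&\in\R^{m\times n}\times\R^m.
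\end{align*}
We call a solution \textit{stable} if the solution map is Lipschitz-like there.

After treating the homogeneous convex problems in~\cite{HXY1}, Huong, Xu and Yen~\cite{HXY2} described the stable solutions of (NSEP) and (NSFP), for possibly nonconvex sets, by a condition on normal cones. Uderzo~\cite{Ud} has given sufficient conditions for several Lipschitzian properties of convex problems whose sets also depend on the parameter.

For convex sets, stability can be decided without knowing any solution. Call a datum \textit{robustly solvable} if the problem has a solution for all data near it. The theorem of Robinson~\cite{Ro} and Ursescu~\cite{Ur} yields the principle
\begin{equation}\tag{RU}
\text{every solution for a robustly solvable datum is stable.}
\end{equation}
In~\cite[Example~5.1]{HXY2}, where $\C$ is the region outside a parabola, all solutions but one are stable. So (RU) fails for that pair of sets. Is this a feature of the example, or of nonconvexity itself? In other words, \textit{which pairs $(\C,\Q)$ satisfy} (RU)?

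The purpose of this paper is to answer the question for arbitrary compact sets. There are two degenerate situations: no datum is robustly solvable, or the number of equations equals $\dim\aff\C+\dim\aff\Q$. In all other cases, (NSEP) satisfies (RU) if and only if both sets are convex, or one is a point and the other is a closed convex surface. For (NSFP) we obtain a similar list and cover two classes of unbounded sets. In particular, the coexistence of stable and unstable solutions observed in~\cite{HXY2} occurs for every nonconvex pair of non-affine closed sets with $\inte\Q\ne\emptyset$.

Extensions of the Robinson--Ursescu theorem to certain nonconvex maps are known (see, e.g.,~\cite{Jo}), but we know of no earlier converse. The nearest results are geometric. Chern and Lashof~\cite{CL} proved that a closed smooth submanifold on which almost every linear function has just two critical points is a convex hypersurface in an affine subspace. This is a smooth counterpart of our case $l=1$. Aumann~\cite{Au} recognized convex sets from the topology of their plane sections. Neither smoothness nor such topological information is given to us. Instead, we pass to generic sections by a Baire category argument, and then exchange the equations one at a time to show that the visual hull of $\C\times\Q$, in the sense of Meisters and Ulam~\cite{MU}, contains the convex hull.

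Section~\ref{sec2} collects the tools. The problems (NSEP) and (NSFP) are treated in Sections~\ref{sec3} and~\ref{sec4}, respectively. Three examples are given in Section~\ref{sec5}, and Section~\ref{sec6} concludes.

All spaces are Euclidean. We write $\inte\Omega$, $\bd\Omega$, $\aff\Omega$ and $\conv\Omega$ for the interior, boundary, affine hull and convex hull of $\Omega$, and $\ri D$ for the relative interior of a convex set $D$. A function \textit{changes sign} on a set if it takes both positive and negative values there. A \textit{convex surface} is the relative boundary of a compact convex set of dimension at least two. Every convex surface is connected.

\section{Preliminaries}\label{sec2}

Let $\Omega\subset\R^d$ be closed and let $x\in\Omega$. The \textit{regular normal cone} $\widehat N(x;\Omega)$ consists of the vectors $v$ with $\ip{v}{x'-x}\le o(\|x'-x\|)$ for $x'\in\Omega$. The \textit{limiting normal cone} $N(x;\Omega)$ consists of the limits of sequences $v_j\in\widehat N(x_j;\Omega)$ with $x_j\in\Omega$ and $x_j\to x$. We use the following facts from~\cite[Chapter~6]{RW}.
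\begin{itemize}
\item If a smooth function has a local maximum over $\Omega$ at $x$, then its gradient at $x$ lies in $\widehat N(x;\Omega)$. In particular, $p-x\in\widehat N(x;\Omega)$ if $x$ is a point of $\Omega$ nearest to $p$.
\item If $x\in\bd\Omega$, then $N(x;\Omega)\ne\{0\}$.
\item The limiting normal cone to a product is the product of the limiting normal cones.
\end{itemize}

For a set-valued map $F$, put $\dom F=\{w:F(w)\ne\emptyset\}$. Let $\bar x\in F(\bar w)$. The map is \textit{Lipschitz-like} at $(\bar w,\bar x)$ if there is $\ell>0$ such that $\dist(x,F(w))\le\ell\|w-w'\|$ for all $w,w'$ near $\bar w$ and all $x\in F(w')$ near $\bar x$. It is \textit{Lipschitz lower semicontinuous} at $(\bar w,\bar x)$ if this is required only for $w'=\bar w$ and $x=\bar x$. Either property implies $\bar w\in\inte\dom F$.

The next criterion appears in~\cite[Theorems~3.1 and~4.1]{HXY2} under normal regularity and, for the necessity, at nonzero solutions. We need it for all closed sets, so we recall how it follows from the Mordukhovich criterion.

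\begin{theorem}\label{crit}
A solution $(x,y)\in\Phi(A,B,c)$ is stable if and only if
\begin{equation}\label{critE}
\big[-A^{\rm T}z\in N(x;\C),\ B^{\rm T}z\in N(y;\Q)\big]\Longrightarrow z=0.
\end{equation}
A solution $x\in\Psi(A,b)$ is stable if and only if
\begin{equation}\label{critF}
\big[-A^{\rm T}z\in N(x;\C),\ z\in N(Ax+b;\Q)\big]\Longrightarrow z=0.
\end{equation}
\end{theorem}

\begin{proof}
A map with closed graph is Lipschitz-like at a point if and only if the graph has no nonzero limiting normal there whose component in the solution space vanishes~\cite[Theorem~9.40]{RW}. The diffeomorphism $(A,b,x)\mapsto(A,Ax+b,x)$ carries the graph of $\Psi$ onto $\R^{m\times n}\times\Q\times\C$. By the change of coordinates rule~\cite[Exercise~6.7]{RW}, the normals to the graph are the vectors $(zx^{\rm T},z,A^{\rm T}z+v)$ with $z\in N(Ax+b;\Q)$ and $v\in N(x;\C)$. This gives~\eqref{critF}. For~\eqref{critE}, use in the same way the diffeomorphism that replaces $c$ by $Ax-By-c$.
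\end{proof}

Convex sets and convex surfaces will be recognized by the next lemma.

\begin{lemma}\label{supp}
For a nonempty compact set $Z\subset\R^d$, the following are equivalent:
\begin{itemize}
\item[\rm(a)] $Z$ is convex or is the relative boundary of $\conv Z$;
\item[\rm(b)] for all $x\in Z$ and $v\in\widehat N(x;Z)$, the function $\ip{v}{\cdot-x}$ does not change sign on $Z$;
\item[\rm(c)] the same holds for all $x\in Z$ and $v\in N(x;Z)$.
\end{itemize}
\end{lemma}

\begin{proof}
Passing to limits shows that (b) and (c) are equivalent. We may assume that $Z$ is not a singleton and that $\aff Z=\R^d$. Put $D=\conv Z$. For $v\ne0$, the function $\ip{v}{\cdot-x}$ changes sign on $Z$ exactly when it vanishes at a point of $\inte D$.

(a)$\Rightarrow$(b). This is clear if $Z=D$. Let $Z=\bd D$, $x\in Z$ and $v\ne0$, and suppose that $\ip{v}{p-x}=0$ for some $p\in\inte D$. The function
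$$\lambda(t)=\max\{\lambda:p+tv+\lambda(x-p)\in D\}$$
is finite and concave near $0$, hence Lipschitz near $0$, and $\lambda(0)=1$. The points $x_t=p+tv+\lambda(t)(x-p)$ lie in $Z$ and satisfy $\|x_t-x\|=O(|t|)$ and $\ip{v}{x_t-x}=t\|v\|^2$. So $v\notin\widehat N(x;Z)$.

(b)$\Rightarrow$(a). Suppose that $Z$ has a boundary point in $\inte D$. Projecting a nearby point of $\R^d\setminus Z$ onto $Z$, we get a nonzero regular normal at a point of $\inte D$, contrary to (b). Since $\inte D$ is connected, either $Z=D$ or $Z\subset\bd D$.

In the second case, assume that $0\in\inte D$ and that there is $q\in(\bd D)\setminus Z$. The function $\varphi(x)=\ip{q}{x}/\|x\|$ has a positive maximum over $Z$ at some point $x$. The vector $v=\nabla\varphi(x)$ belongs to $\widehat N(x;Z)$, and $\ip{v}{x}=0$. Thus $\ip{v}{\cdot-x}$ vanishes at $0\in\inte D$, and (b) gives $v=0$. Then $q$ is a positive multiple of $x$. As both points lie in $\bd D$, we get $q=x$, a contradiction.
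\end{proof}

\section{Nonhomogeneous Split Equality Problems}\label{sec3}

If $\dom\Phi$ has empty interior, then no solution is stable and (RU) is vacuous. The main result of the paper deals with all other pairs of compact sets.

\begin{theorem}\label{mainE}
Let $\C$ and $\Q$ be compact, and suppose that $\inte\dom\Phi\ne\emptyset$. The following statements are equivalent.
\begin{itemize}
\item[\rm(a)] Whenever $c\in\inte(A\C-B\Q)$, every point of $\Phi(A,B,c)$ is stable.
\item[\rm(b)] Whenever $(A,B,c)\in\inte\dom\Phi$, every point of $\Phi(A,B,c)$ is stable.
\item[\rm(c)] Whenever $(A,B,c)\in\inte\dom\Phi$ and $(x,y)\in\Phi(A,B,c)$, the map $\Phi$ is Lipschitz lower semicontinuous at $((A,B,c),(x,y))$.
\item[\rm(d)] At least one of the following holds:
\begin{itemize}
\item[\rm(i)] $\C$ and $\Q$ are convex;
\item[\rm(ii)] one of the sets is a singleton and the other is a convex surface;
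\item[\rm(iii)] $\dim\aff\C+\dim\aff\Q=l$.
\end{itemize}
\end{itemize}
\end{theorem}

The essential implication is (c)$\Rightarrow$(d). To prove it, we write (NSEP) as a system of affine equations on the set $X=\C\times\Q$. Identify $\aff X$ with $\R^d$, let $\A$ be the space of real affine functions on $\R^d$, and put
$$S(w)=\{x\in X:w(x)=0\}\quad(w\in\A^l),\qquad\OO=\inte\dom S.$$
The map $\Phi$ is the composition of $S$ with a linear surjection from the data space onto $\A^l$. So, under (c), we have
\begin{equation}\label{H}
\OO\ne\emptyset,\ \text{ and $S$ is Lipschitz lower semicontinuous at $(w,x)$ for all $w\in\OO$, $x\in S(w)$.}
\end{equation}
In the five lemmas below, $X$ may be any compact subset of $\R^d$ satisfying~\eqref{H}.

Note that $\dom S$ is closed, and that $S(Gw)=S(w)$ for every invertible $l\times l$ matrix $G$. We write $w=(u,a)$ with $u\in\A^{l-1}$ and $a\in\A$, where $\A^0$ is a single point. Then
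\begin{equation}\label{nonormal}
\nabla a\notin\widehat N(x;X)\quad\text{whenever }(u,a)\in\OO\text{ and }x\in S(u,a).
\end{equation}
Indeed, for small $t>0$, condition~\eqref{H} provides $x_t\in S(u,a-t)$ with $\|x_t-x\|=O(t)$, while $\ip{\nabla a}{x_t-x}=t$.

First, we settle the case of one equation.

\begin{lemma}\label{one}
If $l=1$, then $X$ is contained in a line, or is convex, or is a convex surface.
\end{lemma}

\begin{proof}
Recall that every neighborhood of a connected component of the compact set $X$ contains a relatively open and closed subset of $X$ that includes the component.

Take $a\in\OO$ and $x\in S(a)$. If $\{x\}$ were a component, then maximizing $a$ over a small open and closed neighborhood of $x$ would give a point $x'$ with $\nabla a\in\widehat N(x';X)$ and $a-a(x')\in\OO$. This contradicts~\eqref{nonormal}. So some component has more than one point.

An affine function that changes sign on a component belongs to $\OO$. Hence, by~\eqref{nonormal},
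\begin{equation}\label{nocut}
\text{if $v\in\widehat N(x;X)$, then $\ip{v}{\cdot-x}$ changes sign on no component of $X$.}
\end{equation}
Assume that $X$ is not contained in a line. By~\eqref{nocut} and Lemma~\ref{supp}, it suffices to prove that $X$ is connected.

Put $\sigma_K(v)=\max_{x\in K}\ip{v}{x}$. For any components $K,K'$ and any $v$, we have
\begin{equation}\label{gap}
\sigma_{K'}(v)\notin\big(-\sigma_K(-v),\,\sigma_K(v)\big).
\end{equation}
Indeed, \eqref{nocut} gives this relation with $K'$ replaced by any open and closed subset of $X$ containing $K'$, and such subsets can be shrunk to $K'$.

Suppose that every component is a point or a segment, and let $K=[p,q]$ be a component with $p\ne q$. Some component $K'$ has an extreme point $y$ off the line through $p$ and $q$. Choose $v$ with $\ip{v}{q-p}\ne0$ and $\ip{v}{y}=\ip{v}{(p+q)/2}$. After a change of the sign of $v$, if needed, $\sigma_{K'}(v)=\ip{v}{y}$. This contradicts~\eqref{gap}.

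So some component $K$ is not contained in a line. The set $V=\{v:\sigma_K(v)+\sigma_K(-v)>0\}$ is the complement of a subspace of codimension at least two, and is therefore connected and dense. Let $K'$ be any component. By~\eqref{gap}, either $\sigma_{K'}\ge\sigma_K$ on $V$, or $\sigma_{K'}(v)\le-\sigma_K(-v)$ for all $v\in V$. The second alternative gives $\sigma_{K'}(v)+\sigma_{K'}(-v)<0$, which is impossible. Thus $\conv K\subset\conv K'$. In particular, $K'$ is not contained in a line, and by symmetry $\conv K=\conv K'$. An extreme point of this set lies in $K\cap K'$, so $K=K'$.
\end{proof}

Second, we show that generic sections of $X$ inherit~\eqref{H}. Put
$$X_u=\{x\in X:u(x)=0\},\qquad\mathcal U=\{u\in\A^{l-1}:(u,a)\in\OO\text{ for some }a\in\A\}.$$
The set $\mathcal U$ is open. The following argument is the one that underlies the Kuratowski--Ulam theorem.

\begin{lemma}\label{generic}
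There is a dense subset $\mathcal G$ of $\mathcal U$ such that, for every $u\in\mathcal G$, the set $X_u$ is contained in a line, or is convex, or is a convex surface.
\end{lemma}

\begin{proof}
Let $(I_j)$ be a countable base of open sets of $\A$. The sets $F_j=\{u:\{u\}\times I_j\subset\dom S\}$ are closed, so their boundaries are nowhere dense. By Baire's theorem, $\mathcal G=\mathcal U\setminus\bigcup_j\bd F_j$ is dense in $\mathcal U$.

Let $u\in\mathcal G$. The domain of $S(u,\cdot)$ has nonempty interior. If $a$ lies in that interior, then $a\in I_j$ and $u\in F_j$ for some $j$. Hence $u\in\inte F_j$, and so $(u,a)\in\OO$. Thus $X_u$ satisfies~\eqref{H} with one equation, and Lemma~\ref{one} applies.
\end{proof}

Third, we transfer this information to all sections. For $u\in\mathcal U$, let
$$Y_u=\bigcup\{S(u,a):(u,a)\in\OO\}\subset X_u.$$

\begin{lemma}\label{exchange}
Let $u\in\mathcal U$ and $a\in\A$.
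\begin{itemize}
\item[\rm(a)] If $Y_u$ is not contained in a line and $a$ changes sign on $Y_u$, then $(u,a)\in\OO$.
\item[\rm(b)] If $(u,a)\in\OO$, $p\in\conv Y_u$ and $a(p)=0$, then $p\in\conv S(u,a)$.
\end{itemize}
\end{lemma}

\begin{proof}
By~\eqref{H},
\begin{equation}\label{persist}
\dist(y,X_{u'})\to0\quad\text{as }u'\to u,\qquad\text{for every }y\in Y_u.
\end{equation}

(a) By~\eqref{persist}, for all $(u',a')$ in an open neighborhood of $(u,a)$ in $\mathcal U\times\A$, the set $X_{u'}$ is not contained in a line and $a'$ changes sign on it. If $u'\in\mathcal G$, then $X_{u'}$ is connected, so $(u',a')\in\dom S$. Since $\mathcal G$ is dense and $\dom S$ is closed, the whole neighborhood lies in $\dom S$.

(b) Take $u_j\in\mathcal G$ with $u_j\to u$. By~\eqref{persist}, there are $p_j\in\conv X_{u_j}$ with $p_j\to p$. Put $a_j=a-a(p_j)$. Then $a_j\to a$, so $S(u_j,a_j)\ne\emptyset$ for large $j$. We claim that $p_j\in\conv S(u_j,a_j)$.

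This is clear if $X_{u_j}$ is convex. If $X_{u_j}$ lies in a line, then $a_j$ vanishes either on the entire line or only at $p_j$, and in the latter case $S(u_j,a_j)=\{p_j\}$. If $X_{u_j}$ is a convex surface, then $a_j$ vanishes on some line through $p_j$ in $\aff X_{u_j}$. This line meets $\conv X_{u_j}$ in a possibly degenerate segment whose endpoints belong to $S(u_j,a_j)$. The claim follows.

By Carath\'eodory's theorem and the compactness of $X$, we can pass to the limit.
\end{proof}

Now consider the visual hull
$$\widehat X=\{p\in\R^d:\text{every }w\in\A^l\text{ with }w(p)=0\text{ belongs to }\dom S\}.$$
It contains $X$. Since $\dom S$ is closed, $\widehat X$ is closed, and the defining condition need only be checked for a dense set of the maps $w$ vanishing at $p$. Moreover,
\begin{equation}\label{robust}
\text{if $D\subset\widehat X$ is convex and $0\in\inte w(D)$, then $w\in\OO$.}
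\end{equation}
Indeed, $0$ is then interior to the convex hull of the images of finitely many points of $D$, and this remains true for all maps near $w$.

\begin{lemma}\label{seed}
The set $\widehat X$ contains a convex set of dimension at least $l$.
\end{lemma}

\begin{proof}
We begin by showing that
\begin{equation}\label{hull}
\conv S(w)\subset\widehat X\quad\text{for every }w\in\OO.
\end{equation}
Fix $p\notin X$ such that $\OO_p=\{w\in\OO:p\in\conv S(w)\}$ is nonempty, and let $\A_p=\{a\in\A:a(p)=0\}$. Take any $(u,a)\in\OO_p$. Write $p$ as a convex combination, with positive weights, of distinct points $x_0,\dots,x_r\in S(u,a)$. Since $p\notin X$, we have $r\ge1$ and $x_0\ne p$. The set $Y_u$ contains these points and the nonempty sets $S(u,a-t)$ for small $t\neq0$. So it is not contained in a line.

Every $a'\in\A_p$ with $a'(x_0)\ne0$ changes sign on $\{x_0,\dots,x_r\}$. By the two parts of Lemma~\ref{exchange}, $(u,a')\in\OO_p$. Thus the last component of any element of $\OO_p$ can be moved into any prescribed nonempty open subset of $\A_p$ without leaving $\OO_p$. Since $\OO_p$ is invariant under permutations of the components, we can do this for the $l$ components in turn. Hence $\OO_p$ is dense in $\A_p^l$, and $p\in\widehat X$. This proves~\eqref{hull}.

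Next, choose $w\in\OO$ and an open ball $U\subset\R^l$ about $0$ such that $w-c\in\OO$ for all $c\in U$. The set
$$D=\bigcup_{c\in U}\conv S(w-c)$$
lies in $\widehat X$ and satisfies $w(D)=U$. It remains to show that $D$ is convex. Let $p_0,p_1\in D$, and put $p_t=(1-t)p_0+tp_1$ and $c_t=w(p_t)$ for $t\in[0,1]$. Choose an invertible matrix $G$ such that the first $l-1$ coordinates of $G(c_1-c_0)$ vanish. Then $G(w-c_t)=(u,a_t)\in\OO$, where $u$ does not depend on $t$. As $p_0,p_1\in\conv Y_u$, Lemma~\ref{exchange}(b) gives $p_t\in\conv S(w-c_t)\subset D$.
\end{proof}

The last lemma allows this convex set to absorb the points of $X$.

\begin{lemma}\label{grow}
Let $D\subset\widehat X$ be convex with $\dim D\ge l$, and let $y\in X$. If $\conv(D\cup\{y\})$ has dimension at least $l+1$, then it is contained in $\widehat X$.
\end{lemma}

\begin{proof}
Since $\widehat X$ is closed, it is enough to treat a point $p$ strictly between $y$ and some $q\in(\ri D)\setminus\{y\}$. Put $e=y-q$, and let $E$ be the linear subspace parallel to $\aff D$. By density, it is enough to show that $w\in\dom S$ when $w(p)=0$ and the linear part $M$ of $w$ satisfies $Me\ne0$ and $ME=\R^l$.

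Multiplying $w$ by an invertible matrix, we may assume that $Me=(0,\dots,0,1)$. Then $w=(u,a)$, where
$$u(q)=u(y)=0,\qquad a(q)<0<a(y).$$
The linear part $M'$ of $u$ maps $E$ onto $\R^{l-1}$. Since $\dim(E+\R e)\ge l+1$, the space
$$(E+\R e)\cap\ker M'=(E\cap\ker M')+\R e$$
has dimension at least two. So there is $f\in E\cap\ker M'$ that is linearly independent of $e$. Scale $f$ so that $q+f\in\ri D$.

If $\ip{\nabla a'}{f}\ne0$, then the linear part of $(u,a')$ maps $E$ onto $\R^l$. Hence, by~\eqref{robust},
\begin{equation}\label{test}
(u,a')\in\OO\quad\text{whenever $\ip{\nabla a'}{f}\ne0$ and $a'$ vanishes at $q$ or at $q+f$.}
\end{equation}
One such $a'$ vanishes at both $q$ and $y$. Therefore $u\in\mathcal U$ and $y\in Y_u$.

The points $q$ and $q+f$ belong to the closed convex hull $K$ of $Y_u$. Otherwise some affine function $a'$ vanishing at one of them would be positive on the compact set $K$. By a small perturbation we could also arrange that $\ip{\nabla a'}{f}\ne0$. But then~\eqref{test} would give a zero of $a'$ in $Y_u$.

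Thus $K$ contains the three affinely independent points $y$, $q$ and $q+f$. So $Y_u$ is not contained in a line, and $a$ changes sign on it. Lemma~\ref{exchange}(a) yields $w\in\OO$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{mainE}.}
The implications (a)$\Rightarrow$(b)$\Rightarrow$(c) follow from the definitions.

(d)$\Rightarrow$(a). Let $c\in\inte(A\C-B\Q)$ and $(x,y)\in\Phi(A,B,c)$, and let $z$ satisfy the premise of~\eqref{critE}. Consider the function
\begin{equation}\label{sign}
(x',y')\mapsto\ip{z}{c-Ax'+By'}=\ip{-A^{\rm T}z}{x'-x}+\ip{B^{\rm T}z}{y'-y}.
\end{equation}
In cases (i) and (ii), it does not change sign on $X=\C\times\Q$, by Lemma~\ref{supp}. In case (iii), the map $(x',y')\mapsto Ax'-By'$ is an affine bijection of $\aff X$ onto $\R^l$. Then $(x,y)$ is interior to $X$ relative to $\aff X$, so~\eqref{sign} vanishes on $X$. In all cases the interiority of $c$ forces $z=0$, and Theorem~\ref{crit} applies.

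(c)$\Rightarrow$(d). Identify $\aff X$ with $\R^d$. Since $\OO\ne\emptyset$, we have $d\ge l$. Equality is case (iii), so let $d\ge l+1$.

Take the convex set $D$ of Lemma~\ref{seed}. If $\dim D=l$, enlarge it by Lemma~\ref{grow}, using a point of $X\setminus\aff D$. Once $\dim D\ge l+1$, the same lemma lets us adjoin any finite number of points of $X$. Hence
$$\conv X\subset\widehat X.$$

Suppose that $v\in\widehat N(x;X)$ and that $a=\ip{v}{\cdot-x}$ changes sign on $X$. Then $a(q)=0$ for some $q\in\inte\conv X$. The orthogonal complement of $q-x$ contains $v$ and has dimension at least $d-1\ge l$. So $a$ can be completed to a surjective map $(u,a)\in\A^l$ that vanishes at $x$ and $q$. By~\eqref{robust}, $(u,a)\in\OO$, contrary to~\eqref{nonormal}. Lemma~\ref{supp} now shows that $X$ is convex or is a convex surface.

If $X$ is convex, we have (i). Let $X$ be a convex surface, so that it is the relative boundary of $\conv\C\times\conv\Q$. If $\Q$ is not a singleton, choose a relative boundary point $y$ of $\conv\Q$. Then $(\conv\C)\times\{y\}\subset X$, so $\C$ is convex. Likewise, $\Q$ is convex if $\C$ is not a singleton. Since $X$ is not convex, one of the sets is a singleton, and (ii) holds.
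\hfill$\Box$

\section{Nonhomogeneous Split Feasibility Problems}\label{sec4}

In (NSFP) the matrix acting on $\Q$ is fixed, so (RU) concerns fewer data than it does for (NSEP) with $l=m$. Nevertheless, no new compact pairs appear. We can also admit an unbounded convex $\Q$, such as a cone. The case $\Q=\R^m$, in which $\Psi$ is constant, is left aside.

\begin{theorem}\label{mainF}
Let $\C$ be compact, and let the closed set $\Q\ne\R^m$ be compact or convex. Suppose that $\inte\dom\Psi\ne\emptyset$. The following statements are equivalent.
\begin{itemize}
\item[\rm(a)] Whenever $b\in\inte(\Q-A\C)$, every point of $\Psi(A,b)$ is stable.
\item[\rm(b)] Whenever $(A,b)\in\inte\dom\Psi$, every point of $\Psi(A,b)$ is stable.
\item[\rm(c)] At least one of the following holds:
\begin{itemize}
\item[\rm(i)] $\C$ and $\Q$ are convex;
\item[\rm(ii)] $\C$ is a convex surface and $\Q$ is an affine subspace;
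\item[\rm(iii)] $\dim\aff\C+\dim\aff\Q=m$.
\end{itemize}
\end{itemize}
\end{theorem}

The compact case rests on the next lemma.

\begin{lemma}\label{reduce}
Let $\Q$ be compact. If {\rm(NSFP)} satisfies {\rm(RU)}, then so does {\rm(NSEP)} with $l=m$.
\end{lemma}

\begin{proof}
For invertible $B$, the equation $Ax-By=c$ reads $y=B^{-1}Ax-B^{-1}c$. Therefore
\begin{equation}\label{domains}
(A,B,c)\in\inte\dom\Phi\iff(B^{-1}A,-B^{-1}c)\in\inte\dom\Psi.
\end{equation}
Suppose that $(A,B,c)\in\inte\dom\Phi$, with $B$ arbitrary, and that~\eqref{critE} is violated by $z\ne0$ at a solution $(x,y)$. We make small changes of $B$, each time resetting $c=Ax-By$. The datum stays in $\inte\dom\Phi$.

If $B^{\rm T}z=0$, then $B$ is singular. Since $\Q$ is compact, we can move $y$ along $\ker B$ to a point of $\bd\Q$ without changing $By$. Take a nonzero $v\in N(y;\Q)$, and replace $B$ by $B+\varepsilon zv^{\rm T}$ with a small $\varepsilon>0$. Thus we may assume that $0\ne B^{\rm T}z\in N(y;\Q)$.

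Now extend $z$ to a basis of $\R^m$ and perturb the values of $B^{\rm T}$ on the other basis vectors so that $B$ becomes invertible. For the datum $(B^{-1}A,-B^{-1}c)$, the vector $B^{\rm T}z$ violates~\eqref{critF} at $x$. In view of~\eqref{domains}, (NSFP) does not satisfy (RU).
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{mainF}.}
Clearly (a) implies (b). The implication (c)$\Rightarrow$(a) is proved as before, using~\eqref{sign} with $B=I$, $c=-b$ and $y=Ax+b$. In case (i), both terms on the right of~\eqref{sign} are nonpositive on $\C\times\Q$. In case (ii), the first term does not change sign and the second vanishes. In case (iii), both vanish.

Assume (b), and let $\Q$ be compact. By~\eqref{domains} and Lemma~\ref{reduce}, Theorem~\ref{mainE} applies with $l=m$. Its list gives (c), because $\inte\dom\Psi$ is empty when $\C$ is a singleton and $\Q$ is a convex surface.

Now let $\Q$ be convex, and suppose that (iii) fails. After a translation, $0\in\ri\Q$. Put $E=\aff\Q$ and $l=\dim E^\perp$. Split the map $x\mapsto Ax+b$ into affine maps $w:\R^n\to E^\perp$ and $g:\R^n\to E$. Then
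$$\Psi(w,g)=\{x\in S(w):g(x)\in\Q\},\quad\text{where }S(w)=\{x\in\C:w(x)=0\}.$$
We have $\inte\dom S\ne\emptyset$. Also $\Psi(w,g)=S(w)$ for $g$ near $0$, because $\C$ is bounded. Hence $S$ is Lipschitz-like at every point of its graph over $\inte\dom S$. If $l\ge1$, then $\dim\aff\C\ge l+1$, and Theorem~\ref{mainE} for the pair $(\C,\{0\})$ shows that $\C$ is convex or is a convex surface. This proves (c) when $\Q=E$, since then $l\geq1$.

It remains to exclude the case where $\Q\ne E$ and $\C$ is not convex. We first find $x,x'\in\C$, $x^*\in N(x;\C)$ and $w\in\inte\dom S$ with
$$w(x)=w(x')=0,\qquad\alpha:=\ip{x^*}{x'-x}>0.$$
Take $p\in(\conv\C)\setminus\C$, a point $x\in\C$ nearest to $p$, and $x^*=p-x$. If $l=0$, then $w=0$, and $x'$ exists because $\ip{x^*}{p-x}>0$. If $l\ge1$, then $\C$ is a convex surface and $p\in\ri\conv\C$. Let $x'$ be the second point of $\C$ on the line through $x$ and $p$. Choose $w$ that vanishes on this line and maps $\aff\C$ onto $E^\perp$. Every map near $w$ vanishes on a line in $\aff\C$ that meets $\conv\C$, and this line meets $\C$. So $w\in\inte\dom S$.

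Take a relative boundary point $y$ of $\Q$ and a nonzero $z\in E\cap N(y;\Q)$. Then $\ip{z}{y}>0$. Put
$$g(\xi)=\big(1-\alpha^{-1}\ip{x^*}{\xi-x}\big)y.$$
Since $g(x')=0\in\ri\Q$ and $S$ is Lipschitz-like at $(w,x')$, the datum $(A,b)=(w,g)$ is robustly solvable. But $g(x)=y$ and $-A^{\rm T}z=\alpha^{-1}\ip{z}{y}x^*\in N(x;\C)$. By~\eqref{critF}, the solution $x$ is not stable, contrary to (b).
\hfill$\Box$

\medskip
When $\Q$ has interior points, no boundedness is needed and more can be said. The next theorem covers the sets of~\cite[Example~5.1]{HXY2}.

\begin{theorem}\label{solid}
Let $\C$ and $\Q$ be closed sets, neither of which is an affine subspace, and let $\inte\Q\ne\emptyset$. Then some datum of {\rm(NSFP)} has both a stable and an unstable solution if and only if at least one of the sets is nonconvex.
\end{theorem}

\begin{proof}
A datum with a stable solution is robustly solvable. If both sets are convex, the argument based on~\eqref{sign} shows that all its solutions are stable.

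Conversely, suppose that no datum has solutions of both kinds. Consider the numbers
\begin{align*}
\alpha&=\ip{x^*}{x'-x},&&x,x'\in\C,\ x\ne x',\ x^*\in\widehat N(x;\C),\\
\beta&=\ip{z}{y'-y},&&y\in\Q,\ y'\in\inte\Q,\ z\in\widehat N(y;\Q)\setminus\{0\}.
\end{align*}
We always have $\alpha+\beta\ne0$. Otherwise, with $h=x'-x$, the matrix
$$A=\frac{(y'-y)h^{\rm T}}{\|h\|^2}-\frac{z(x^*)^{\rm T}}{\|z\|^2}+\frac{\alpha\,zh^{\rm T}}{\|z\|^2\|h\|^2}$$
would satisfy $Ah=y'-y$ and $-A^{\rm T}z=x^*$. For $b=y-Ax$, condition~\eqref{critF} would hold at $x'$ and fail at $x$. Since $x^*$ can be rescaled, it follows that every $\beta$ is nonzero and has the sign of every nonzero $\alpha$. Projecting a point of $(\aff\C)\setminus\C$ onto $\C$ shows that a nonzero $\alpha$ exists.

To determine the sign we use the following construction. Let $p\notin\Q$, $y_0\in\Q$ and $0<\rho<\dist(p,\Q)$. Let $s$ be the first point of the segment from $p$ to $y_0$ at distance $\rho$ from $\Q$. Take a point $y\in\Q$ nearest to $s$, and put $z=s-y$. The points of the segment that precede $s$ are farther than $\rho$ from $y$. Hence
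\begin{equation}\label{slide}
z\in\widehat N(y;\Q),\qquad\|z\|=\rho,\qquad\ip{z}{y_0-s}\le0.
\end{equation}
If $y_0\in\inte\Q$ and $\rho$ is small, then $y'=y_0-2z$ lies in $\inte\Q$ and gives $\beta\le-\rho^2$. Therefore all $\alpha$ are nonpositive and all $\beta$ are negative.

If $\C$ were nonconvex, projecting a point of $(\conv\C)\setminus\C$ onto $\C$ would give a positive $\alpha$. So $\C$ is convex.

Finally, let $y_0\in\Q$ and $y'\in\inte\Q$. If $[y_0,y']$ contained a point $p\notin\Q$, then~\eqref{slide} would give $\ip{z}{y'-s}\ge0$, and hence $\beta\ge\rho^2$. Thus $[y_0,y']\subset\Q$. Letting $y'$ vary, we see that $y_0$ lies in the closure of $\inte\Q$. So $\inte\Q$ is dense in $\Q$, and passing to the limit in $y'$ shows that $\Q$ is convex.
\end{proof}

\section{Illustrative Examples}\label{sec5}

The first example shows the exceptional nonconvex case, and how a tolerance in the equations destroys it.

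\begin{ex}
Let $\C$ be the unit sphere in $\R^n$, and let $\Q=\{0\}\subset\R^m$ with $m<n$. A datum is robustly solvable exactly when $A$ has rank $m$ and the set $\{x:Ax+b=0\}$ meets the open unit ball. All its solutions are then stable, by Theorem~\ref{mainF}.

If $\Q$ is replaced by a ball of any radius $\varepsilon>0$, the same theorem says that (RU) fails. For $n=2$, $m=1$ and $\Q=[-\varepsilon,\varepsilon]$, take $A=(\varepsilon\ \ 0)$ and $b=0$. The solution $(0,1)$ is stable, while $z=1$ violates~\eqref{critF} at the solution $(1,0)$.
\end{ex}

The annulus of~\cite[Example~5.2]{HXY2} shows that the linear rate in Theorem~\ref{mainE}(c) cannot be replaced by the H\"older rate of order $1/2$. The underlying reason is the two-piece property studied by Banchoff~\cite{Ba}.

\begin{ex}
Let $\C=\{x\in\R^2:2\le\|x\|^2\le5\}$, $\Q=\{0\}\subset\R$ and $l=1$. The robustly solvable data correspond to the lines at distance less than $\sqrt5$ from the origin. By Theorem~\ref{crit}, a solution $\bar x$ for such a datum is stable unless the line is tangent to the inner circle at $\bar x$.

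In that case, perturb the datum by at most $\delta$, and let $p$ be the point of the new line nearest to the origin. Then $\|p-\bar x\|=O(\delta)$. Either $p\in\C$, or the new line meets the inner circle at distance $\sqrt{2-\|p\|^2}=O(\sqrt\delta)$ from $p$. So every solution for every robustly solvable datum persists with an error $O(\sqrt\delta)$, although the pair is not on the list in Theorem~\ref{mainE}(d).
\end{ex}

The last example shows that Theorems~\ref{mainE} and~\ref{mainF} need the boundedness of $\C$, and that Theorem~\ref{solid} needs an assumption on $\Q$.

\begin{ex}\label{hyper}
Let $\C=\{x\in\R^2:x_1x_2\ge1\}$, $\Q=\{0\}\subset\R$ and $l=1$. Conditions~\eqref{critE} and~\eqref{critF} can fail only if $A=0$ or if the equation describes a tangent line $x_1/s+sx_2=2$, $s\ne0$, of the hyperbola. On $\C$ we have $|x_1/s+sx_2|\ge2$. In both cases, therefore, an arbitrarily small change of the right-hand side makes the problem unsolvable. Thus (RU) holds, although $\C$ is neither convex nor the relative boundary of a convex set.
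\end{ex}

\section{Conclusions}\label{sec6}

For compact constraint sets, we have determined exactly when robust solvability of (NSEP) or (NSFP) guarantees the stability of all solutions. Outside the degenerate situations, the only nonconvex problem with this property is a system of linear equations on a convex surface. For every other nonconvex compact pair, some robustly solvable datum has an unstable solution, so the pointwise conditions of~\cite{HXY2} cannot be replaced by an interiority condition on the data.

For (NSFP), Theorems~\ref{mainF} and~\ref{solid} also cover two classes of unbounded sets. We have not classified general unbounded pairs. The set in Example~\ref{hyper} is a projective image of a disk, which suggests that such a classification will involve projectively convex sets.

\end{document}
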